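# Online Bitrate Selection with Tiered Commitments: The Price of Prefetching Is Set by Packing Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 360-degree video player must download a segment long before it learns where the user is looking. Multi-tier players fetch part of the segment early and complete it later. We determine how much such late decisions reduce regret.

In our model, each of $I$ segments is built in $m$ tiers according to a fixed finite set of plans, and tier $j$ is chosen $d_j$ segments ahead. The quality of experience (QoE) is an arbitrary $[0,1]$-valued function of the final bitrate configuration. It is fixed in advance and revealed in full after playback. Let $\alpha_\ell$ be the largest number of configurations of which at most one remains reachable once the tiers with lead at least $\ell$ are chosen. We give an algorithm, not computationally efficient in general, whose expected regret is at most $3\sqrt{I\sum_\ell\ln\alpha_\ell}$ plus a term independent of $I$. For sufficiently long videos, we prove a lower bound that matches within a factor $O(\sqrt m)$ for every set of plans.

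Two consequences for long videos follow. For any number of independent layers with $N_j$ options each, the minimax regret is $\Theta(\sqrt{I\sum_j d_j\ln N_j})$. If $K$ tiles with $L$ levels are prefetched $d$ segments ahead and $t$ tiles may be replaced at the last step, it is $\Theta(\sqrt{I(K\ln L+d\ln A)})$, where $A$ is the size of the largest $L$-ary $t$-error-correcting code of length $K$. The price of prefetching therefore has a phase transition at the Plotkin threshold.

**Index Terms.** Adaptive 360-degree video streaming, multi-tier streaming, delayed feedback, minimax regret, independence number, error-correcting codes.

## 1 Introduction

### 1.1 Background and Motivation

A viewport adaptive player divides each segment into tiles and gives high bitrates to the tiles that it expects the user to see. For a new video, it must learn the user's field of view (FoV) during the session. Tang and Wong [1] observed that the playback buffer obstructs this learning. When a segment is requested, the segments just before it have not yet been watched. They proposed a gradient method for this delayed problem, analyzed it on convex decision sets, and asked about nonconvex ones.

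If each segment is decided all at once, the worst-case effect of delay is known. With $N$ configurations and delay $d$, the minimax regret is of order $\sqrt{dI\ln N}$ for large $I$ [6], [19]. No learning rule removes the factor $d$.

Streaming systems respond by deciding in stages. A two-tier player, for example, fetches a base layer far ahead and improves the predicted viewport shortly before playback [2]. The late step has fresh information but little bandwidth, so the early step restricts what it can achieve. This raises the question studied here: *which forms of late freedom reduce the price of delay, and by how much?*

A natural guess is that the price depends on a covering number, namely the number of prefetches needed to make every configuration reachable. We show that it depends instead on a packing number, the size of the largest set of configurations no two of which share a prefetch. The packing number can be bounded while the covering number is exponential in the number of tiles.

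### 1.2 Related Work

Sun *et al.* in [2] and Jiang *et al.* in [3] designed tiered 360-degree streaming systems. Zeynali *et al.* in [4] gave a bitrate algorithm with a near-optimality guarantee that uses viewing probabilities. Wu *et al.* in [5] studied online selection of the delivered portion of a scene. These works do not treat the minimax regret of staged decisions.

Weinberger and Ordentlich in [6] settled learning with a fixed delay, and Joulani *et al.* in [7] treated variable delays. Recent work includes reductions to immediate feedback [8], dynamic regret under delay [9], and adversarial batches [10]. In [11], the delay depends on the action. In all of these models, the decision for a round is made at a single time.

The standard approach to staged decisions places a learner at each node of a decision tree and adds the regrets along a branch [12]. With delayed learners and $N_j$ options at tier $j$, it gives $O(\sum_j\sqrt{d_jI\ln N_j})$. This is the closest earlier bound that we know. It is a covering bound, because the retained options must reach every configuration. Nested exponential weights [13] and weighted conditional entropy [14] also work on a given tree. Mannor and Shamir in [15] showed that an independence number can replace a clique cover in learning with side observations. Their graph describes what the learner observes, whereas ours describes which decisions it can postpone.

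We borrow several ideas:

- Lemma 1 is a quantitative form of the classical exchange property of maximum-weight independent sets [16].
- Alternating between copies of a learner comes from [6].
- The score floor in Section 3.4 is a form of fixed share [18].
- The lower bound iterates the usual block construction [6], [19].
- Theorem 3 uses Talagrand's partitioning scheme [17].

### 1.3 Solution Approach and Contributions

Our potential function is a smoothed logarithm of the maximum weight of a packing, combined over all leads. It bends sharply where two packings have nearly equal weight. We show that two nearly optimal packings can be matched, almost entirely, by pairs of configurations that share their early tiers. The player commits early to a random matched pair and chooses between its members late. The gain from this choice pays for the curvature of the potential.

Our results concern arbitrary bounded QoE functions that are fixed in advance and fully revealed after playback.

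- *Online Algorithm:* For every finite set of plans, we obtain regret $3\sqrt{I\sum_\ell\ln\alpha_\ell}$ plus an explicit term independent of $I$ (Theorem 1). Convexity is not needed. The bound extends to dynamic regret (Corollary 1).
- *Minimax Regret:* For long videos, the bound is optimal within a factor $O(\sqrt{\min\{m,1+\ln d_1\}})$ (Corollary 3). When the pairwise leads defined in Section 2.2 form a metric, the algorithm is optimal within a universal constant for any number of tiers (Theorem 3).
- *Streaming Architectures:* For long videos, we find the minimax order for layered streaming and for late tile replacement. The latter has three regimes, with boundaries given by coding theory (Corollaries 4 and 5).

Section 2 gives the model. Section 3 develops the algorithm. Section 4 proves the lower bound and evaluates the two architectures. Section 5 concludes.

## 2 System Model

### 2.1 Model Setting

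#### 2.1.1 Video Model

The video has segments $1,\dots,I$. Each is played in a configuration from a finite set $\mathcal X$, where $N=|\mathcal X|\ge2$. For example, $\mathcal X=\mathcal R^K$ for $K$ tiles and a bitrate set $\mathcal R$.

A segment is built in $m$ tiers with integer *leads* $d_1\ge\dots\ge d_m\ge1$. A *plan* is a tuple $(a_1,\dots,a_m)$ of download choices, one for each tier. We are given a finite set of feasible plans. Each plan produces a configuration, and every configuration is produced by at least one plan. Coding dependencies and per-tier bandwidth budgets are expressed through this set.

#### 2.1.2 User Model

Segment $i$ has a QoE function $Q_i:\mathcal X\to[0,1]$. The sequence $Q_1,\dots,Q_I$ is arbitrary and does not depend on the player's random choices. The player chooses tier $j$ of segment $i$ as a function of its random seed and $Q_1,\dots,Q_{i-d_j}$. Its choices for each segment must form a feasible plan.

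The per-segment objective of [1] depends on earlier decisions only through additive terms that cancel in the regret. If the FoV and average capacity of a segment are treated as exogenous, dropping those terms and rescaling gives such a function $Q_i$. A player with a bounded buffer that decides all tiles together is the case $m=1$.

We keep the leads and budgets fixed and do not model buffer dynamics. Our lower bounds range over all bounded QoE functions, so particular QoE formulas may allow smaller regret.

### 2.2 Problem Formulation

#### 2.2.1 Performance Metric

Let $x_i$ be the configuration played for segment $i$. The dynamic regret is
$$
\mathrm{Reg}_{I,M}=\max_{x^*_1,\dots,x^*_I}\ \sum_{i=1}^I Q_i(x_i^*)-\mathbb E\sum_{i=1}^I Q_i(x_i),
$$
where the maximum is over sequences with at most $M$ constant pieces. The player knows $I$ and $M$. Let $\mathrm{Reg}^*_{I,M}$ be the infimum over players of the supremum over QoE sequences. We omit $M$ when $M=1$.

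#### 2.2.2 Packing Numbers

For $x\ne y$, let $\tau(x,y)$ be the smallest $d_j$ such that some plan for $x$ and some plan for $y$ agree on tiers $1,\dots,j-1$. Thus a player that cares only about $x$ and $y$ can postpone the choice between them until lead $\tau(x,y)$. Put $\tau(x,x)=0$ and $D=\max\tau\le d_1$. The function $\tau$ need not satisfy the triangle inequality.

A set is *$\ell$-separated* if $\tau(x,y)\ge\ell$ for all distinct members $x,y$. Let $\alpha_\ell$ be the largest size of such a set, and let $\mathcal Z_\ell$ be the family of inclusion-maximal ones. Define
$$
\lambda=\max_{1\le\ell\le D}\ell\ln\alpha_\ell,\qquad
\Lambda=\sum_{\ell=1}^D\ln\alpha_\ell,\qquad
n=1+\max_{1\le \ell\le D}\ln|\mathcal Z_\ell| .
$$
The number $n$ enters only lower-order terms. Since $\mathcal Z_\ell=\{\mathcal X\}$ for $\ell\le d_m$, we have $n\le1+\alpha_{d_m+1}\ln N$.

We also use nested packings. Put $\Gamma(S)=0$ when $S$ is a singleton. For larger $S\subseteq\mathcal X$, put
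$$
\Gamma(S)=\max\Big\{\ell\ln k+\min_{a\le k}\Gamma(S_a)\Big\}. \tag{1}
$$
The maximum is over integers $\ell\ge1$, $k\ge2$ and nonempty sets $S_1,\dots,S_k\subseteq S$ with $\tau\ge\ell$ between different sets. The function $\Gamma(\cdot)$ is monotone under inclusion. Writing $\Gamma=\Gamma(\mathcal X)$, we have
$$
D\ln2\le\lambda\le\Gamma\le\Lambda\le\min\{m,\,1+\ln D\}\,\lambda. \tag{2}
$$
The first two inequalities follow from the definitions. The last holds because $\alpha_\ell$ is constant between consecutive leads and $\ln\alpha_\ell\le\lambda/\ell$.

For the third, define $\alpha_{\ell'}(S)$ and $\Lambda(S)$ for subsets in the same way. In (1), $\alpha_{\ell'}(S)$ is always at least the geometric mean of the numbers $\alpha_{\ell'}(S_a)$. When $\ell'\le\ell$, it is at least their sum, hence at least $k$ times that mean. Thus $\Lambda(S)\ge\ell\ln k+\min_a\Lambda(S_a)$, and induction gives $\Gamma\le\Lambda$.

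## 3 Online Algorithm Design

We first construct the potential function. We then state the algorithm, bound its regret, and give two modifications. Throughout,
$$
r=256\,n^2d_1,\qquad \operatorname{osc}g=\max g-\min g,\qquad \langle f,g\rangle_p=\sum_xp(x)f(x)g(x).
$$

### 3.1 Potential Function

#### 3.1.1 A Single Lead

For a score $G\in\mathbb R^{\mathcal X}$, write $w(x)=e^{G(x)}$ and $w(Z)=\sum_{x\in Z}w(x)$. For $1\le\ell\le D$, define
$$
\Phi_\ell(G)=\frac1r\ln\sum_{Z\in\mathcal Z_\ell}w(Z)^r .
$$
This function is smooth and monotone, and adding a constant to $G$ adds the same constant to $\Phi_\ell$. Every configuration belongs to some $Z$, so
$$
\max G\le\Phi_\ell(G)\le\ln W+n/r,\qquad\text{where } W=\max_{Z\in\mathcal Z_\ell}w(Z). \tag{3}
$$
Let $q_Z$ be the distribution on $Z$ proportional to $w$. Let $\nu$ be the distribution on $\mathcal Z_\ell$ proportional to $w(Z)^r$. The gradient of $\Phi_\ell$ is the strictly positive distribution $p=\sum_Z\nu(Z)q_Z$. Put $\delta_Z=1-w(Z)/W$.

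**Lemma 1 (Exchange Between Packings).** *For $Z,Z'\in\mathcal Z_\ell$, there is a nonnegative measure $\pi_{Z,Z'}$ on the pairs with $\tau(x,y)<\ell$ whose marginals are at most $q_Z$ and $q_{Z'}$, and whose mass is at least $1-\delta_Z-\delta_{Z'}$.*

*Proof.* Form a network on disjoint copies of $Z$ and $Z'$. Join the source to each $x\in Z$ with capacity $w(x)$, and each $y\in Z'$ to the sink with capacity $w(y)$. Join $x$ to $y$ with infinite capacity when $\tau(x,y)<\ell$.

Consider a finite cut. Let $S\subseteq Z$ and $S'\subseteq Z'$ be the vertices whose source or sink arcs are not cut. No arc joins $S$ to $S'$. Hence these sets are disjoint in $\mathcal X$ and their union is $\ell$-separated, so $w(S)+w(S')\le W$.

The max-flow min-cut theorem now gives a flow of value at least $w(Z)+w(Z')-W$. Divide this flow by $W$, and use $w(Z),w(Z')\le W$ to bound the marginals. ∎

A *symmetric coupling* of $p$ is a distribution $c$ on pairs with $c(x,y)=c(y,x)$ and both marginals equal to $p$. Its Laplacian is
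$$
(\mathcal Lg)(x)=\frac1{p(x)}\sum_yc(x,y)\big(g(x)-g(y)\big).
$$
This operator is self-adjoint for $\langle\cdot,\cdot\rangle_p$, and $\langle g,\mathcal Lg\rangle_p=\frac12\sum_{x,y}c(x,y)(g(x)-g(y))^2$.

**Lemma 2 (Curvature at One Lead).** *Fix $G$ and $\ell$, and let $p=\nabla\Phi_\ell(G)$. There is a symmetric coupling of $p$, supported on pairs with $\tau<\ell$, whose Laplacian $\mathcal L$ satisfies*
$$
\Phi_\ell(G+g)\le\Phi_\ell(G)+\mathbb E_pg+\langle g,(\mathrm{Id}+4r\mathcal L)g\rangle_p+\frac{64n^2}{r}\|g\|_\infty^2
$$
*for all $g$ with $\|g\|_\infty\le1/(4r)$.*

*Proof.* Draw $Z,Z'$ independently from $\nu$. Both marginals of $\mathbb E\,\pi_{Z,Z'}$ are at most $p$. Symmetrize this measure and add mass on the diagonal to obtain a symmetric coupling $c$ of $p$. Note that $c$ does not depend on $g$.

We first bound $\delta_Z$. Since $\nu(Z)\le(1-\delta_Z)^r\le e^{-r\delta_Z}$ and $|\mathcal Z_\ell|\le e^{n-1}$, we have $\Pr(r\delta_Z\ge n-1+s)\le e^{-s}$ for $s\ge0$. Therefore
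$$
\mathbb E\,\delta_Z^2\le (n^2+1)/r^2\le 2n^2/r^2. \tag{4}
$$

Put $h=e^g-1$ and $Y_Z=\mathbb E_{q_Z}h$. Because $\|g\|_\infty\le1/4$, we have $(h(x)-h(y))^2\le2(g(x)-g(y))^2$. In particular, $(\operatorname{osc}h)^2\le8\|g\|_\infty^2$ and $r\operatorname{osc}h\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$
\Phi_\ell(G+g)-\Phi_\ell(G)=\frac1r\ln\mathbb E(1+Y_Z)^r\le\frac1r\ln\mathbb E\,e^{rY_Z}\le\mathbb E\,Y_Z+r\operatorname{Var}Y_Z. \tag{5}
$$
The same inequality gives $\mathbb E\,Y_Z=\mathbb E_ph\le\mathbb E_pg+\langle g,g\rangle_p$.

By Lemma 1, the parts of $q_Z$ and $q_{Z'}$ left unmatched have equal mass, at most $\delta_Z+\delta_{Z'}$. Hence
$$
|Y_Z-Y_{Z'}|\le\sum_{x,y}\pi_{Z,Z'}(x,y)\,|h(x)-h(y)|+(\delta_Z+\delta_{Z'})\operatorname{osc}h .
$$
Now $\operatorname{Var}Y_Z=\frac12\mathbb E(Y_Z-Y_{Z'})^2$. The Cauchy–Schwarz inequality and (4) give
$$
\begin{aligned}
\operatorname{Var}Y_Z&\le\sum_{x,y}c(x,y)\big(h(x)-h(y)\big)^2+\frac{8n^2}{r^2}(\operatorname{osc}h)^2\\
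&\le4\langle g,\mathcal Lg\rangle_p+\frac{64n^2}{r^2}\|g\|_\infty^2 .
\end{aligned}
$$
Substituting into (5) proves the lemma. ∎

#### 3.1.2 All Leads

Define
$$
\Phi(G)=\min\Big\{\sum_{\ell=1}^D\Phi_\ell(G_\ell)\ :\ \sum_{\ell=1}^DG_\ell=G\Big\}. \tag{6}
$$
The minimum is attained. Indeed, by moving constants we may assume $\max G_\ell=0$ for $\ell\ge2$. By (3), the objective is then at least $\min G+\|G_\ell\|_\infty$ for every $\ell\ge2$.

The function $\Phi$ is monotone and commutes with adding constants. By (3) and $Dn/r\le1/256$,
$$
\Phi(G)\ge\max G,\qquad \Phi(0)\le1.01\,\Lambda. \tag{7}
$$

Fix a minimizer in (6). By first-order optimality, all the gradients $\nabla\Phi_\ell(G_\ell)$ equal one distribution $p$. Let $c_\ell$ and $\mathcal L_\ell$ be the coupling and Laplacian given by Lemma 2 at $G_\ell$. Also put $c_{D+1}(x,y)=p(x)p(y)$, with Laplacian $\mathcal L_{D+1}$. For each $\ell\le D+1$, the coupling $c_\ell$ is supported on pairs with $\tau<\ell$. In particular, $\mathcal L_1=0$.

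Define
$$
R_\ell=\Big(\mathrm{Id}+4r\sum_{j\le\ell}\mathcal L_j\Big)^{-1}\quad(\ell\le D),\qquad R_{D+1}g=\mathbb E_pg,\qquad P_k=R_k-R_{k+1}.
$$
These operators are self-adjoint for $\langle\cdot,\cdot\rangle_p$ and have two further properties.

First, every value of $R_\ell g$ lies between $\min g$ and $\max g$. For $\ell\le D$, each $\mathcal L_jR_\ell g$ is nonnegative at a maximizer of $R_\ell g$, so $R_\ell g\le g$ at that point. The argument for the minimum is the same.

Second, $\mathrm{Id}=R_1\succeq\dots\succeq R_D\succeq R_{D+1}$. Inversion reverses the positive definite order, and the last inequality holds because $R_D\succeq0$ fixes constants. Therefore
$$
P_k\succeq0,\qquad P_k\mathbf 1=0,\qquad\sum_{k=1}^DP_kg=g-\mathbb E_pg. \tag{8}
$$

**Lemma 3 (Curvature at All Leads).** *If $\operatorname{osc}g\le1/(4r)$, then*
$$
\Phi(G+g)\le\Phi(G)+\mathbb E_pg+\sum_{k=1}^D\frac{\langle g,P_kg\rangle_p}{k}+\frac{128n^2}{r}(\operatorname{osc}g)^2 .
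$$

*Proof.* Put $g_\ell=\sum_{k=\ell}^DP_kg/k$. By (8), $\sum_\ell g_\ell=g-\mathbb E_pg$ and $\mathbb E_pg_\ell=0$. Summation by parts gives
$$
g_\ell=\frac{R_\ell g}{\ell}-\sum_{k=\ell+1}^D\Big(\frac1{k-1}-\frac1k\Big)R_kg-\frac{R_{D+1}g}{D}.
$$
The subtracted coefficients sum to $1/\ell$, so $\|g_\ell\|_\infty\le(\operatorname{osc}g)/\ell$.

Let $v=R_\ell^{-1}g_\ell$. By the Cauchy–Schwarz inequality,
$$
\langle v,g_\ell\rangle_p^2\le\Big(\sum_{k\ge\ell}\langle v,P_kv\rangle_p\Big)\Big(\sum_{k\ge\ell}\frac{\langle g,P_kg\rangle_p}{k^2}\Big).
$$
The first factor is at most $\langle v,R_\ell v\rangle_p=\langle v,g_\ell\rangle_p$. Hence
$$
\langle g_\ell,(\mathrm{Id}+4r\mathcal L_\ell)g_\ell\rangle_p\le\langle g_\ell,R_\ell^{-1}g_\ell\rangle_p\le\sum_{k\ge\ell}\frac{\langle g,P_kg\rangle_p}{k^2}. \tag{9}
$$

By (6), $\Phi(G+g)\le\mathbb E_pg+\sum_\ell\Phi_\ell(G_\ell+g_\ell)$. Apply Lemma 2 and (9) to each term. Each index $k$ occurs for exactly $k$ values of $\ell$, and $\sum_\ell\ell^{-2}\le2$. This gives the claim. ∎

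### 3.2 Online Bitrate Selection Algorithm

The algorithm earns the $k$th quadratic term of Lemma 3 through choices made at lead at most $k$. To describe these choices, we express $P_k$ through the Laplacians.

Set $T_{j,\ell}=4rR_\ell$ for $j\le\ell\le D$, set $T_{D+1,D+1}=\mathrm{Id}$, and set all other $T_{j,\ell}$ to zero. Then $\mathrm{Id}-R_\ell=\sum_j\mathcal L_jT_{j,\ell}$ for every $\ell\le D+1$. Since $\mathcal L_1=0$,
$$
P_k=\sum_{j=2}^{k+1}\mathcal L_j\,(T_{j,k+1}-T_{j,k}). \tag{10}
$$

Divide the video into consecutive blocks of $d_1$ segments, with the last block possibly shorter. Fix a stepsize
$$
0<\eta\le\eta_0:=\frac1{16\,r\,d_1D^2}=\frac{1}{2^{12}n^2d_1^2D^2}.
$$
For segment $i$ in block $\mathcal B$, define
$$
u_{i,k}=\frac{2\eta}{k}\sum_{s\in\mathcal B,\ s\le i-k}Q_s,\qquad
v_{i,j}=\sum_{k=j-1}^D(T_{j,k+1}-T_{j,k})\,u_{i,k}.
$$

> **Algorithm 1: Early Pairing with Late Selection**
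>
> Keep one score for the odd blocks and one for the even blocks. Both start at zero. For each block $\mathcal B$, let $G$ be the score of its parity.
>
> 1. Compute $p$, the couplings $c_j$, and the operators of Section 3.1.2 at $G$.
> 2. For each $i\in\mathcal B$, at lead $d_1$, draw $j$ uniformly from $\{2,\dots,D+1\}$ and draw $(x,y)$ from $c_j$.
> 3. If $x=y$, follow any plan for $x$. Otherwise, take two plans attaining $\tau(x,y)$ and follow their common initial tiers.
> 4. If $x\ne y$, then at lead $\tau(x,y)$ continue with the plan for $x$ with probability $\frac12+\frac D2\big(v_{i,j}(x)-v_{i,j}(y)\big)$, and with the plan for $y$ otherwise.
> 5. After the block has been viewed, replace $G$ by $G+\eta\sum_{i\in\mathcal B}Q_i$.

Step 1 sums over all maximal separated sets. We make no claim of computational efficiency.

### 3.3 Performance Analysis

We first check that the algorithm is feasible. We then bound its QoE on one block and sum over the blocks.

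**Lemma 4 (Distribution of Each Segment).** *Algorithm 1 uses only available feedback, and the number in Step 4 lies in $[0,1]$. Moreover,*
$$
\Pr(x_i=z)=p(z)\Big(1+\sum_{k=1}^D(P_ku_{i,k})(z)\Big).
$$

*Proof.* The score used in a block depends only on blocks at least two places earlier. It is therefore known at lead $d_1$ for every segment of the block. The function $v_{i,j}$ uses only those $Q_s$ with $s\le i-(j-1)$. Since $\tau(x,y)\le j-1$, it is known at Step 4.

We have $\operatorname{osc}u_{i,k}\le2\eta d_1$, and each $T_{j,\ell}$ multiplies oscillations by at most $4r$. Thus $\operatorname{osc}v_{i,j}\le16r\eta d_1D\le1/D$, so Step 4 specifies a probability.

Given $j$, the symmetry of $c_j$ shows that $z$ is played with probability
$$
\sum_yc_j(z,y)\big(1+D(v_{i,j}(z)-v_{i,j}(y))\big)=p(z)\big(1+D\,(\mathcal L_jv_{i,j})(z)\big).
$$
Average over the $D$ values of $j$ and apply (10). ∎

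**Lemma 5 (QoE of Each Block).** *Let a block $\mathcal B$ use score $G$, and put $F=\sum_{i\in\mathcal B}Q_i$. Then*
$$
\mathbb E\sum_{i\in\mathcal B}Q_i(x_i)\ge\frac{\Phi(G+\eta F)-\Phi(G)}{\eta}-\eta|\mathcal B| .
$$

*Proof.* All segment indices in this proof lie in $\mathcal B$. By Lemma 4,
$$
\mathbb E\sum_iQ_i(x_i)=\mathbb E_pF+\sum_{k=1}^D\frac{2\eta}{k}\sum_{s\le i-k}\langle Q_i,P_kQ_s\rangle_p .
$$
Since $P_k\succeq0$, we have $2\langle Q_i,P_kQ_s\rangle_p\le\langle Q_i,P_kQ_i\rangle_p+\langle Q_s,P_kQ_s\rangle_p$. Each $i$ has at most $2k-1$ indices $s$ with $|i-s|<k$. Hence
$$
2\sum_{s\le i-k}\langle Q_i,P_kQ_s\rangle_p\ge\langle F,P_kF\rangle_p-2k\sum_i\langle Q_i,P_kQ_i\rangle_p .
$$
By (8), $\sum_k\langle Q_i,P_kQ_i\rangle_p=\operatorname{Var}_pQ_i\le1/4$. It follows that
$$
\mathbb E\sum_iQ_i(x_i)\ge\mathbb E_pF+\eta\sum_k\frac{\langle F,P_kF\rangle_p}{k}-\frac{\eta|\mathcal B|}{2}.
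$$
Apply Lemma 3 to $g=\eta F$, whose oscillation is at most $\eta|\mathcal B|\le1/(4r)$. The error term in that lemma is at most $128n^2\eta^2|\mathcal B|^2/r\le\eta^2|\mathcal B|/2$. Combining the two bounds proves the claim. ∎

**Theorem 1 (Regret Upper Bound).** *For every finite set of plans and every QoE sequence, Algorithm 1 with $\eta=\min\{\eta_0,\sqrt{2\Phi(0)/I}\}$ satisfies*
$$
\mathrm{Reg}_I\le2\sqrt{2\Phi(0)I}+\frac{2\Phi(0)}{\eta_0}\le3\sqrt{\Lambda I}+2^{14}n^2d_1^2D^2\Lambda . \tag{11}
$$

*Proof.* Fix $x^*\in\mathcal X$ and sum Lemma 5 over the blocks of one parity. The potentials telescope. By (7), the final potential is at least $\eta$ times the total QoE of $x^*$ on those blocks. Adding the two parities gives $\mathrm{Reg}_I\le2\Phi(0)/\eta+\eta I$. The choice of $\eta$ and (7) give (11). ∎

### 3.4 Algorithm Modification

#### 3.4.1 Changing FoV Preferences

To follow a user whose preference changes, we keep each score from falling too far behind. Put $H=\Phi(0)+D\ln I$. After Step 5, replace $G$ by $G\vee(\Phi(G)-H)$, where $\vee$ denotes the coordinatewise maximum.

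**Corollary 1 (Dynamic Regret).** *Let $\Lambda_I=\Lambda+D\ln I$. With a suitable stepsize, the modified algorithm satisfies*
$$
\mathrm{Reg}_{I,M}=O\big(\sqrt{M\Lambda_II}+Mn^2d_1^2D^2\Lambda_I\big).
$$

*Proof.* We first show that
$$
e^{\Phi(G\vee G')/D}\le e^{\Phi(G)/D}+e^{\Phi(G')/D}. \tag{12}
$$
Move constants within minimizers of (6) so that $\Phi_\ell(G_\ell)=\Phi(G)/D$ and $\Phi_\ell(G'_\ell)=\Phi(G')/D$ for all $\ell$. By Minkowski's inequality, $e^{\Phi_\ell(G_\ell\vee G'_\ell)}$ is at most the right side of (12). Since $\sum_\ell(G_\ell\vee G'_\ell)\ge G\vee G'$, inequality (12) follows.

Take $G'$ to be the constant $\Phi(G)-H$, so that $\Phi(G')=\Phi(G)-D\ln I$. By (12), each application of the floor raises $\Phi$ by at most $D/I$. All applications together raise it by at most $D$. Also, $\Phi(G)-G(x)\le H+D$ for every $x$ at the start of every block.

Consider the blocks of one parity that lie inside one constant piece of the comparator. The floor only raises scores. By Lemma 5, the regret on these blocks is therefore at most $(H+2D)/\eta$ plus $\eta$ times their total length. Fewer than $M$ blocks contain a change of the comparator. Thus
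$$
\mathrm{Reg}_{I,M}\le\frac{2M(H+2D)}{\eta}+\eta I+Md_1 .
$$
By (2) and (7), $H+2D=O(\Lambda_I)$. Optimizing over $\eta\le\eta_0$ completes the proof. ∎

#### 3.4.2 Long Leads

When the leads are large, grouping segments reduces the additive term in (11).

**Corollary 2 (Grouped Segments).** *There is a player with*
$$
\mathrm{Reg}_I=O\big(\sqrt{\Lambda I}+n^2(d_1/D)^2(\ln N)^4\Lambda\big).
$$

*Proof.* Put $\sigma=\lceil\Lambda/\ln N\rceil$. Since $\Lambda\ge\ln\alpha_1=\ln N$, we have $\sigma\le2\Lambda/\ln N$. Use one plan for each group of $\sigma$ consecutive segments. Give the group the average of its QoE functions, padding the last group with zeros.

The grouped problem has leads $d'_j=1+\lceil(d_j-1)/\sigma\rceil$. Its packing numbers are $\alpha'_1=N$ and $\alpha'_\ell=\alpha_{(\ell-2)\sigma+2}$ for $\ell\ge2$. Its families of separated sets are among the original ones, so $n'\le n$. Because $\alpha_\ell$ is nonincreasing, $\Lambda'\le2\ln N+\Lambda/\sigma\le3\ln N$. By (2), $D'=O(\ln N)$ and $d'_1=O((d_1/D)\ln N)$.

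Apply Theorem 1 with horizon $\lceil I/\sigma\rceil$ and multiply the bound by $\sigma$. ∎

## 4 Performance Evaluation

Our evaluation is analytical. We first compare Algorithm 1 with the best possible player, and then apply the results to two architectures. We call a video *long* if
$$
I\ge8\,n^4d_1^4D^4\Lambda .
$$
For a long video, (11) gives $\mathrm{Reg}_I=O(\sqrt{\Phi(0)I})$. Implied constants are universal unless stated otherwise.

### 4.1 Lower Bound for All Players

We use the standard estimate behind lower bounds for prediction with expert advice [19], [20]. There is a universal $c_0>0$ such that, for integers $k\ge2$ and $b\ge\ln k$, independent $\mathrm{Binomial}(b,\frac12)$ variables $U_1,\dots,U_k$ satisfy
$$
\mathbb E\max_aU_a\ge b/2+c_0\sqrt{b\ln k}. \tag{13}
$$

**Theorem 2 (Regret Lower Bound).** *There is a universal $c>0$ such that, for every finite set of plans and all $I\ge8M\Gamma$,*
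$$
\mathrm{Reg}^*_{I,M}\ge c\sqrt{M\Gamma I}.
$$

*Proof.* We first treat a fixed comparator under the weaker condition $I\ge4\Gamma$. Put $\theta=I/(2\Gamma)\ge2$. We generate a random QoE sequence in phases, independently of the player, starting from $S=\mathcal X$.

In a phase, choose $\ell,k,S_1,\dots,S_k$ attaining (1) for the current set $S$. The phase has $b=\lfloor\theta\ln k\rfloor\ge(\theta/2)\ln k$ runs of $\ell$ segments each. For each run, draw $k$ independent fair bits. Throughout the run, the QoE equals the $a$th bit on $S_a$, and equals zero outside $\bigcup_aS_a$. At the end of the phase, replace $S$ by a set $S_a$ that received the most ones.

Stop once the sum of $\ell\ln k$ over the completed phases reaches $\Gamma$. By (1), this happens no later than the time when $S$ becomes a singleton. Each summand is at most $\Gamma$, so at most $2\theta\Gamma=I$ segments are used. All remaining QoE functions are zero.

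Consider a segment in a run, and condition on the player's seed and all earlier bits. This determines every tier of the segment with lead at least $\ell$. Any two configurations that remain reachable have $\tau<\ell$. Hence at most one of the sets $S_a$ remains reachable, and the player's conditional expected QoE is at most $1/2$.

A configuration in the final set belongs to the winning set of every phase. Applying (13) conditionally in each phase, the expected regret is at least
$$
c_0\,\mathbb E\sum_{\text{phases}}\ell\sqrt{b\ln k}\ \ge\ c_0\sqrt{\theta/2}\ \Gamma=\frac{c_0}{2}\sqrt{\Gamma I}.
$$

For general $M$, concatenate $M$ independent copies, each with horizon $\lfloor I/M\rfloor\ge I/(2M)\ge4\Gamma$. Finally, for each player, some fixed QoE sequence has regret at least the average over the random sequence. ∎

Theorems 1 and 2, together with (2), give our main conclusion.

**Corollary 3 (Minimax Regret).** *For every finite set of plans and every long video,*
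$$
c\sqrt{\lambda I}\le\mathrm{Reg}^*_I\le C\sqrt{\Lambda I}\le C\sqrt{\min\{m,1+\ln D\}\,\lambda I},
$$
*where $c,C>0$ are universal. In particular, for a fixed number of tiers,*
$$
\mathrm{Reg}^*_I=\Theta\Big(\sqrt{I\max_j d_j\ln\alpha_{d_j}}\Big).
$$

Thus, for a fixed number of tiers, the minimax order depends only on which *pairs* of configurations can be kept open. The ability to keep larger sets open does not change it.

### 4.2 Optimality for Any Number of Tiers

The dependence on $m$ disappears when $\tau$ is a metric. This includes every architecture in which each configuration has a unique plan, since $\tau$ is then an ultrametric.

**Theorem 3 (Metric Leads).** *If $\tau$ satisfies the triangle inequality, then $\mathrm{Reg}^*_I=\Theta(\sqrt{\Gamma I})$ for long videos, and Algorithm 1 attains this order.*

*Proof.* By Theorems 1 and 2, it suffices to show that $\Phi(0)\le68\Gamma$. Put $\rho_j=4^{-j}D$, and let $B(z,\rho)$ denote a closed ball. We build nested partitions, starting from $\{\mathcal X\}$ at level $0$.

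To split a cell $S$ at level $j$, put $U_1=S$. While $U_a$ is nonempty, choose $z_a\in U_a$ to maximize $\Gamma(U_a\cap B(z_a,\rho_{j+2}))$, and call this intersection $S_a$. The $a$th child of $S$ is $U_a\cap B(z_a,\rho_{j+1})$. Remove this child from $U_a$ to obtain $U_{a+1}$.

The sets $S_a$ are more than $\rho_{j+1}/2$ apart, and $\Gamma(S_a)$ is nonincreasing in $a$. By (1) and monotonicity,
$$
\Gamma(S)\ge\tfrac12\rho_{j+1}\ln a+\Gamma(S_a).
$$
Each cell at level $j+2$ inside the $a$th child lies in $U_a\cap B(z,\rho_{j+2})$ for some $z\in U_a$. Its value of $\Gamma$ is therefore at most $\Gamma(S_a)$.

Let $C_j(x)$ be the cell at level $j$ containing $x$, and let $a_j(x)$ be its index among its siblings. We have shown that
$$
\Gamma(C_j(x))-\Gamma(C_{j+2}(x))\ge\tfrac12\rho_{j+1}\ln a_{j+1}(x).
$$
Summing over $j\ge0$ gives $\sum_{j\ge1}\rho_j\ln a_j(x)\le4\Gamma$.

For $1\le\ell\le D$, let $J(\ell)$ be the least $j$ with $2\rho_j<\ell$, and define
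$$
G_\ell(x)=-\sum_{j=1}^{J(\ell)}\ln\big(2a_j(x)^2\big).
$$
An $\ell$-separated set meets each cell at level $J(\ell)$ at most once. Since $\sum_a1/(2a^2)<1$, its total weight under $e^{G_\ell}$ is at most one. Thus $\Phi_\ell(G_\ell)\le n/r$ by (3).

Moreover, $j\le J(\ell)$ implies $\ell\le8\rho_j$. Hence
$$
-\sum_\ell G_\ell(x)\le\sum_{j\ge1}8\rho_j\big(\ln2+2\ln a_j(x)\big)\le\tfrac83D\ln2+64\Gamma\le67\Gamma .
$$
By monotonicity, $\Phi(0)\le\Phi(\sum_\ell G_\ell)+67\Gamma\le Dn/r+67\Gamma\le68\Gamma$. ∎

### 4.3 Layered Streaming

Suppose that tier $j$ selects one of $N_j$ options, that all combinations are feasible, and that the configuration is the tuple of selections. The QoE may couple the layers arbitrarily.

**Corollary 4 (Independent Layers).** *For long videos and any number of layers,*
$$
\mathrm{Reg}^*_I=\Theta\Big(\sqrt{I\sum_{j=1}^md_j\ln N_j}\Big).
$$

*Proof.* Here $\tau(x,y)$ is the lead of the first layer in which $x$ and $y$ differ. Thus $\alpha_\ell=\prod_{j:\,d_j\ge\ell}N_j$ and $\Lambda=\sum_jd_j\ln N_j$. Splitting on the layers in order in (1) gives $\Gamma\ge\Lambda$. Apply Theorems 1 and 2. ∎

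The tree-based bound of Section 1.2 adds the regrets of the layers. Corollary 4 shows that, for an optimal player, it is their squares that add.

### 4.4 Late Tile Replacement

Let $\mathcal X=\mathcal R^K$ with $|\mathcal R|=L\ge2$. The player prefetches a configuration at lead $d\ge2$. At lead one, it may replace at most $t$ tiles by versions with other bitrates. Let $A_L(K,2t+1)$ be the largest size of an $L$-ary code of length $K$ with pairwise Hamming distances at least $2t+1$.

**Corollary 5 (Tile Replacement).** *For long videos,*
$$
\mathrm{Reg}^*_I=\Theta\Big(\sqrt{I\big(K\ln L+d\ln A_L(K,2t+1)\big)}\Big).
$$
*Write $\kappa=t/K$. With constants depending only on $L$ and $\kappa$, this gives the following orders.*

| Replaceable fraction | Minimax regret |
|---|---|
| $\kappa<\frac12(1-\frac1L)$ | $\Theta(\sqrt{dKI})$ |
| $\frac12(1-\frac1L)<\kappa<\frac12$ | $\Theta(\sqrt{(d+K)I})$ |
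| $\kappa\ge\frac12$ | $\Theta(\sqrt{KI})$ |

*Proof.* Two configurations are reachable from a common prefetch exactly when their Hamming distance is at most $2t$. Hence $\alpha_1=L^K$ and $\alpha_d=A_L(K,2t+1)$. Corollary 3 with $m=2$ gives the formula.

In the first regime, the Gilbert–Varshamov bound [21] gives $A_L(K,2t+1)\ge L^{K(1-H_L(2\kappa))}$, where $H_L$ is the $L$-ary entropy function. Here $H_L(2\kappa)<1$.

In the second regime, the Plotkin bound [21] gives
$$
A_L(K,2t+1)\le\frac{2t+1}{2t+1-(1-1/L)K}\le\frac{2\kappa}{2\kappa-(1-1/L)}.
$$
Also $A_L(K,2t+1)\ge2$, because $2t+1\le K$.

In the third regime, $A_L(K,2t+1)=1$. ∎

With two bitrate levels, for example, replacing a fixed fraction below one quarter of the tiles does not improve the order of the regret. Any fixed fraction between one quarter and one half turns the product $dK$ into the sum $d+K$. In this middle regime $n=O(K)$ and $D=d_1=d$. By Corollary 2, the rate is then attained as soon as $I$ exceeds $d$ times a fixed polynomial in $K$.

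The covering bound does not detect this transition. One prefetch reaches at most $L^{KH_L(\kappa)}$ configurations, so exponentially many prefetches are needed to cover $\mathcal X$ throughout the middle regime. The tree-based bound stays of order $\sqrt{dKI}$ there. It exceeds the minimax regret by a factor of order $\sqrt{\min\{d,K\}}$.

## 5 Conclusion

We studied bitrate selection when a segment is committed in tiers with different leads. For arbitrary bounded QoE sequences and long videos, packing numbers determine the minimax regret up to a constant when the number of tiers is fixed. Nested packings determine it for any number of tiers when the pairwise leads form a metric. The algorithm never keeps more than two configurations open for a segment. For late tile replacement, the price of delay is set by the size of an optimal error-correcting code.

Three questions remain open. First, for nonmetric leads and many tiers, our bounds can differ by a factor of order $\sqrt{\min\{m,1+\ln D\}}$, and we do not know whether $\sqrt{\Gamma I}$ is always the right order. Second, our additive term is large and depends polynomially on the packing numbers, where a dependence only on $\ln N$ and the leads might suffice. Third, structured QoE models may allow both smaller regret and efficient algorithms.
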